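\documentclass[conference]{IEEEtran}
\usepackage{amssymb}
\usepackage[cmex10]{amsmath}
\usepackage{theorem}
\theoremheaderfont{\bf}
\theorembodyfont{\sl}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{cor}[theo]{Corollary}
{\theorembodyfont{\rm} \newtheorem{defi}[theo]{Definition}}
{\theorembodyfont{\rm} \newtheorem{exa}[theo]{Example}}

\newcommand{\F}{{\mathbb F}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\CC}{{\mathcal C}}
\newcommand{\SSS}{{\mathcal S}}
\newcommand{\A}{{\mathcal A}}
\newcommand{\RR}{{\mathcal R}}
\newcommand{\Bf}{{\mathfrak B}}
\newcommand{\ab}{{\mathbf a}}
\newcommand{\bs}{{\mathbf s}}
\newcommand{\spl}{^{\rm s}}
\newcommand{\inner}[1]{\langle{#1}\rangle}

\newcounter{rom}
\newenvironment{romanlist}{\begin{list}{(\roman{rom})\hfill}{\usecounter{rom}
     \topsep0ex \labelwidth.7cm \leftmargin.7cm \labelsep0cm
     \rightmargin0cm \parsep0ex \itemsep.3ex}}{\end{list}}

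\begin{document}

\title{Local reduction of linear realizations on arbitrary graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A local reduction replaces one state space of a linear realization together
with its two constraint codes. On an arbitrary finite graph, the least state
dimension that can be reached in this way is given by a closed formula. The
formula yields necessary and sufficient criteria for the absence of strict
local reductions and, if all state spaces are nontrivial, for local
irreducibility.
Minimal realizations are then shown to be universal: the solutions of any
finite system of polynomial equations correspond bijectively to the isomorphism
classes of minimal realizations of a suitable code with prescribed graph and
state dimensions. Deciding whether some sequence of local reductions decreases
a state space is PSPACE-complete over every finite field and undecidable in
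characteristic zero. The shortest such sequence can be exponentially long.
\end{abstract}

\section{Introduction}\label{S-Intro}
On a cycle-free graph, every linear realization of a code can be turned into
the unique minimal one by reducing one state space at a time~\cite{FG13}. We
ask how much of this remains true on graphs with cycles.

Gluesing-Luerssen and Forney~\cite{GF12} treated the case of a single cycle,
that is, of tail-biting trellises. They assumed that neither the code nor its
dual has a nonzero word supported on two consecutive positions. They then
characterized the locally irreducible trellises, and found that every other
trellis loses a state dimension after at most two local reductions. They left
open whether these results extend to general normal graphs. For such graphs,
necessary conditions for irreducibility are given in \cite{Ko02,FG13,Fo14},
and~\cite{FG13} describes the problem as largely open.

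This paper answers the question. The characterization extends to every graph,
whereas the bound on the number of steps does not.

We begin with a single step. Theorem~\ref{T-Formula} gives the least possible
dimension of one state space when the rest of the realization is held fixed,
and its proof constructs an optimal reduction by linear algebra. From it we
derive that strict local reductions are absent exactly when the realization is
observable and controllable outside each vertex (Theorem~\ref{T-Vertex}). If
all state spaces are nontrivial, local irreducibility amounts to trimness,
properness, and the same two conditions outside each edge
(Theorem~\ref{T-Edge}).

Next we study sequences of steps. Theorem~\ref{T-Univ} shows that minimal
realizations, together with the local reductions between them, simulate any
system of biaffine equations. As a consequence, it may take exponentially many
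local reductions to gain a single dimension, even if all degrees and dimensions
are bounded. Whether a gain is possible at all is PSPACE-complete over finite
fields and undecidable in characteristic zero (Theorem~\ref{T-Hard}). In the
last two sections we consider larger fragments and compare with earlier work.

\medskip
The following notation will be used.

Let~$\F$ be a field and $G=(V,E)$ a finite simple graph. All vector spaces are
finite-dimensional over~$\F$. A \emph{realization}~$\RR$ on~$G$ has a
\emph{symbol space}~$\A_v$ at each vertex, a \emph{state space}~$\SSS_e$ on
each edge, and \emph{constraint codes}
$\CC_v\subseteq\A_v\times\prod_{e\ni v}\SSS_e$, whose elements are the
\emph{branches}. An assignment $(\ab,\bs)$ of symbols and states is
\emph{valid at~$v$} if it restricts to a branch of~$\CC_v$. The assignments
valid at all vertices are the \emph{trajectories}. They form the
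\emph{behavior}~$\Bf$, and their symbol parts form the \emph{code}~$\CC$
of~$\RR$. Two realizations are \emph{isomorphic} if they differ by isomorphisms
of the state spaces.

The \emph{profile} of~$\RR$ is $(\dim\SSS_e)_{e\in E}$. Profiles are ordered
componentwise. We call~$\RR$ \emph{minimal} if no realization of~$\CC$ with the
same graph and symbol spaces has a smaller profile. It is \emph{trim} if each
constraint code projects onto each of its state spaces, and \emph{proper} if no
nonzero branch is supported on a single state. It is \emph{branch-trim} if each
branch lies on a trajectory, and \emph{observable} if $(0,\bs)\in\Bf$ implies
$\bs=0$.

The notions of local reduction and local irreducibility below are those
of~\cite[Def.~I.1]{GF12}.

\begin{defi}\label{D-Red}
A \emph{replacement at the edge $e=uv$} is a realization of the same code that
differs from~$\RR$ at most in $\SSS_e,\,\CC_u,\,\CC_v$. It is a \emph{local
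reduction} if none of these three spaces grows in dimension, and a local
reduction is \emph{strict} if $\dim\SSS_e$ drops. We call~$\RR$ \emph{locally
irreducible} if all its local reductions are isomorphic to~$\RR$. We call it
\emph{eventually reducible} if some finite sequence of local reductions
starting from~$\RR$ ends with a strict one.
\end{defi}

\section{Duality}\label{S-Duality}
The dual realization~$\RR^\circ$ has the dual symbol and state spaces, the
constraint codes~$\CC_v^\perp$, and a sign inversion on each edge. It
realizes~$\CC^\perp$~\cite{Fo01}, and it is trim if and only if~$\RR$ is
proper~\cite[Thm.~1]{FG13}. In particular, dualization carries the replacements
of~$\RR$ at~$e$ to those of~$\RR^\circ$ and preserves profiles.

\begin{defi}\label{D-Outer}
Let~$W$ consist of a single vertex or of the two ends of an edge. An
\emph{outer configuration} for~$W$ assigns values to all symbols, and to the
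states of all edges not contained in~$W$, and is valid at every vertex
outside~$W$. Let~$X_W$ be the product of the symbol spaces at~$W$ and the state
spaces on the edges leaving~$W$. Restricting to~$X_W$, let
\begin{romanlist}
\item $T_W$ be the image of all outer configurations,
\item $U_W$ be the image of those with $\ab=0$.
\end{romanlist}
We call~$\RR$ \emph{observable outside~$W$} if $U_W=0$, and \emph{controllable
outside~$W$} if $T_W=X_W$. If this holds for every vertex, then~$\RR$ is
\emph{vertex-observable} (resp.\ \emph{vertex-controllable}). If it holds for
every edge, then~$\RR$ is \emph{edge-observable} (resp.\
\emph{edge-controllable}).
\end{defi}

For trim and proper tail-biting trellises, the vertex and edge conditions
correspond to the span-one and span-two conditions of~\cite{GF12}. The next
statement is an instance of the duality of fragments in~\cite{GF13,Fo14}.

\begin{prop}\label{P-Dual}
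$\RR$ is controllable outside~$W$ if and only if~$\RR^\circ$ is observable
outside~$W$.
\end{prop}
\begin{IEEEproof}
The outer configurations form the orthogonal space of
$\sum_{w\notin W}\CC_w^\perp$. Hence a linear form~$\eta$ on~$X_W$ vanishes
on~$T_W$ if and only if $\eta=\sum_{w\notin W}h_w$ with $h_w\in\CC_w^\perp$.
This equation says that all symbol components are zero, that the two components
on each edge disjoint from~$W$ cancel, and that~$\eta$ lists the components on
the edges leaving~$W$. Thus, up to signs, $T_W^\perp$ is the space~$U_W$
of~$\RR^\circ$.
\end{IEEEproof}

\begin{exa}\label{E-Tri}
Take a triangle with symbols $(a,r)$ at~$u$, a symbol~$g$ at~$w$, and symbols
$(a',r')$ at~$v$. Let~$\CC$ be given by $a'=a$ and $r'=r+g$. For each $x\in\F$
there is a realization~$\RR_x$ in which the edges $uv,\,uw,\,wv$ carry
\[
  a,\qquad s=r+xa,\qquad t=s+g,
\]
and in which~$v$ checks $r'=t-xa'$. One verifies directly that~$\RR_x$ is
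vertex-observable and vertex-controllable. It is not observable outside~$uv$,
since $s=t=1$ is valid at~$w$ with $g=0$.
\end{exa}

\section{Optimal Reduction of a State Space}\label{S-Formula}
Fix an edge $e=uv$, and write $X,\,T,\,U$ for the spaces of
Definition~\ref{D-Outer} with $W=\{u,v\}$. Then $X=X_1\oplus X_2$, where~$X_1$
collects the variables at~$u$ and~$X_2$ those at~$v$. We write $z=z_1+z_2$
accordingly. For a subspace $Z\subseteq X$ let~$Z_{|i}$ be its projection
to~$X_i$, and put
\[
  Z_{:i}=Z\cap X_i,\quad Z\spl=Z_{:1}\oplus Z_{:2},\quad
  \lambda(Z)=\dim Z/Z\spl .
\]
The \emph{external behavior} of the triple $(\SSS_e,\CC_u,\CC_v)$ is
\[
  K=\{z\in X\mid \exists\, s:\ (z_1,s)\in\CC_u,\ (z_2,s)\in\CC_v\}.
\]

We need the classical State Space Theorem for a graph with one edge; see
\cite{Fo01} and \cite[Thm.~3]{FG13}. It says that every subspace $K\subseteq X$
is the external behavior of a triple with dimensions
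\begin{equation}\label{e-SST}
  \lambda(K),\qquad \dim K_{|1},\qquad \dim K_{|2},
\end{equation}
and that these are lower bounds for every triple with external behavior~$K$.
Such a triple has state dimension~$\lambda(K)$ if and only if it is trim and
proper at~$\SSS_e$, and it is then unique up to an isomorphism of~$\SSS_e$.

A replacement need not preserve~$K$. What it has to preserve is the space
\[
  L=(K\cap T)+U,\qquad\text{for which }U\subseteq L\subseteq T.
\]

\begin{prop}\label{P-Adm}
A triple with external behavior~$K'$ gives a replacement at~$e$ if and only if
$(K'\cap T)+U=L$.
\end{prop}
\begin{IEEEproof}
Let~$\CC'$ be the code obtained with the new triple. Consider an outer
configuration with symbols~$\ab$ and restriction $z\in T$. The outer
configurations with symbols~$\ab$ have exactly the restrictions $z+U$. Hence
$\ab\in\CC'$ if and only if $z\in(K'\cap T)+U$. In the same way, $\ab\in\CC$ if
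and only if $z\in L$. The claim follows because every word of~$\CC$ or~$\CC'$,
and every $z\in T$, comes from an outer configuration.
\end{IEEEproof}

\medskip
We call such a space~$K'$ \emph{admissible}. Our first main result
minimizes~$\lambda$ over all admissible spaces.

\begin{theo}\label{T-Formula}
The least dimension of~$\SSS_e$ among all replacements at~$e$ is
\[
  \sigma_e=\max\big\{0,\ \dim(L\cap T\spl)-\dim(U+L\spl)\big\}.
\]
It is attained by a local reduction, which can be computed with polynomially
many field operations.
\end{theo}
\begin{IEEEproof}
Put $N=L\cap T\spl$, so that $L\spl\subseteq N$. For $z\in L$ we have
\begin{equation}\label{e-N}
  z\in N\Leftrightarrow z_1\in T,\qquad z\in L\spl\Leftrightarrow z_1\in L.
\end{equation}
Denote images in $\bar L=L/L\spl$ by bars. Then
$\sigma_e=\max\{0,\dim\bar N-\dim\bar U\}$.

For the lower bound, let~$K'$ be admissible and put $J=K'\cap T\subseteq L$.
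Since $\bar J+\bar U=\bar L$, we have $\dim(\bar J\cap\bar N)\geq\sigma_e$.
Since $L\spl\subseteq N$, the space $\bar J\cap\bar N$ is the image of
$J\cap N$. If $z\in J\cap N$ lies in $(K')\spl$, then
$z_1\in K'\cap T\subseteq L$, and so $\bar z=0$ by~\eqref{e-N}. Therefore
$\bar J\cap\bar N$ is a quotient of the image of $J\cap N$ in $K'/(K')\spl$.
This proves $\lambda(K')\geq\sigma_e$.

For the construction, start from the given~$K$ and choose $H\subseteq K\cap T$
with $H\oplus U=L$. Extend~$H\spl$ to a subspace~$D$ with
$D\oplus(U\cap L\spl)=L\spl$.

Next choose a complement~$\bar P$ of~$\bar U$ in~$\bar L$ such that
$\bar P_1:=\bar P\cap\bar N$ has dimension~$\sigma_e$. To find one, take a
subspace of dimension $\dim\bar U$ that contains~$\bar N$ or is contained in
it, and let~$\bar P$ be a common complement of that subspace and~$\bar U$. A
common complement can be built one vector at a time, as no vector space is the
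union of two proper subspaces.

Write $\bar P=\bar P_0\oplus\bar P_1$, and lift the two summands isomorphically
to subspaces $P_0,P_1$ of~$L$. Put
\[
  Q=D\oplus P_0,\qquad H'=Q\oplus P_1,\qquad K'=H'+Q_{|1}.
\]
The space $H'+U$ contains~$L\spl$ and maps onto~$\bar L$, and
$\dim H'=\dim L-\dim U$. Hence $H'\oplus U=L$.

Suppose $h+z_1\in T$, where $h\in H'$ and $z\in Q$. Then $z_1\in T$, so
$\bar z\in\bar P_0\cap\bar N=0$, and thus $z_1\in L$ by~\eqref{e-N}. This shows
$H'\subseteq K'\cap T\subseteq L$, so~$K'$ is admissible. Moreover,
$K'=P_1+(Q_{|1}\oplus Q_{|2})$, which gives $\lambda(K')\leq\dim P_1=\sigma_e$.

It remains to bound the constraint dimensions in~\eqref{e-SST}. We have
$K'_{|i}=H'_{|i}$, $\dim H'=\dim H$, and $H\spl\subseteq H'$. Therefore
\begin{align*}
  \dim K'_{|1}&=\dim H'-\dim H'_{:2}\leq\dim H-\dim H_{:2}\\
              &=\dim H_{|1}\leq\dim K_{|1}\leq\dim\CC_u,
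\end{align*}
and likewise at~$v$. Thus the triple~\eqref{e-SST} for~$K'$ is a local
reduction. All steps are routine linear algebra.
\end{IEEEproof}

\medskip
In particular, allowing larger constraint codes does not lower the attainable
state dimension. By Section~\ref{S-Duality}, the number~$\sigma_e$ is the same
for~$\RR$ and~$\RR^\circ$.

\medskip
\noindent{\bf Example~\ref{E-Tri}} (cont.)
At the edge~$uv$ we have $T=X=\F^6$ and $\dim U=1$. The space~$L$ is given by
$a'=a$ and $s-r=t-r'$. Thus $\dim L=4$ and $\dim(U+L\spl)=3$, so that
$\sigma_{uv}=1$. If the symbol~$a'$ is omitted, then $U+L\spl=L$ and
$\sigma_{uv}=0$.

\section{Criteria for Local Irreducibility}\label{S-Crit}
We first decide when a strict local reduction exists. This is the notion of
local reducibility used in~\cite{FG13}.

Suppose~$\RR$ is vertex-observable and vertex-controllable. The first condition
implies that~$\RR$ is observable. It also implies that~$\RR$ is proper, because
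a branch at~$v$ supported on the edge~$uv$ extends by zeros to an outer
configuration for~$u$. The second condition implies that~$\RR$ is trim and
branch-trim. By Proposition~\ref{P-Dual}, all of this applies to~$\RR^\circ$ as
well.

\begin{theo}\label{T-Vertex}
For every realization~$\RR$ the following are equivalent.
\begin{romanlist}
\item $\RR$ has no strict local reduction.
\item $\RR$ is vertex-observable and vertex-controllable.
\item $\RR^\circ$ has no strict local reduction.
\end{romanlist}
\end{theo}
\begin{IEEEproof}
Since~(ii) is self-dual, it suffices to compare~(i) and~(ii).

For (i)~$\Rightarrow$~(ii) we use the branch-addition
of~\cite[Thm.~III.3]{GF12}. Let~$\delta$ be an outer configuration for a
vertex~$u$ with zero symbols and with $\delta_e\neq0$ for some edge~$e$ at~$u$.
Enlarge~$\CC_u$ by the restriction of~$\delta$. The behavior becomes
$\Bf+\inner{\delta}$, so the code is unchanged. Now restrict~$\SSS_e$ to a
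hyperplane not containing~$\delta_e$. The code is again unchanged, because each
trajectory can be shifted into this hyperplane by a multiple of~$\delta$. Hence
$\sigma_e<\dim\SSS_e$. If~$\RR$ is not vertex-controllable, the same argument
applies to~$\RR^\circ$. In both cases Theorem~\ref{T-Formula} provides a strict
local reduction of~$\RR$.

Now assume~(ii), fix $e=uv$, and use the notation of Section~\ref{S-Formula}.
We claim that, for $i=1,2$,
\begin{align}
  &\delta\in U\text{ and }\delta_i\in K_{|i}\ \Longrightarrow\ \delta=0,
     \label{e-VO}\\
  &T+K_{:i}=X.\label{e-VC}
\end{align}
Suppose $\delta\in U$ and $\delta_2\in K_{|2}$. A suitable state on~$e$ makes
the underlying configuration valid at~$v$. Observability outside~$u$ shows that
this state and~$\delta_1$ are zero. The configuration is then a trajectory, so
$\delta=0$. By symmetry this proves~\eqref{e-VO}.

By controllability outside~$v$, every $z_2\in X_2$, together with the state~$0$
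on~$e$, extends to an assignment that is valid outside~$v$. Hence
$X_2\subseteq T+K_{:1}$. By symmetry $X_1\subseteq T+K_{:2}\subseteq T+X_2$,
and~\eqref{e-VC} follows.

Let $c=\dim X/T$. By~\eqref{e-VO} we have $L=(K\cap T)\oplus U$ and
$L_{:i}=K_{:i}\cap T$. Thus~\eqref{e-VC} yields
\begin{align*}
  \dim L&=\dim K-c+\dim U,\\
  \dim L\spl&=\dim K\spl-2c.
\end{align*}
By~\eqref{e-N}, the space $L\cap T\spl$ is the kernel of a map $L\to X/T$.
Therefore
\[
  \sigma_e\geq(\dim L-c)-(\dim U+\dim L\spl)=\lambda(K).
\]
Since~$\RR$ is trim and proper, $\lambda(K)=\dim\SSS_e$. This proves~(i).
\end{IEEEproof}

\medskip
Consequently, at most $\sum_e\dim\SSS_e$ strict local reductions make any
realization vertex-observable and vertex-controllable.

We now come to the criterion asked for in~\cite{GF12}. Edges with trivial state
space play no role in the behavior, and we assume that they have been deleted.
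No assumption on the code is needed.

\begin{theo}\label{T-Edge}
Let all state spaces of~$\RR$ be nontrivial. Then the following are equivalent.
\begin{romanlist}
\item $\RR$ is locally irreducible.
\item $\RR$ is trim, proper, edge-observable, and edge-controllable.
\item $\RR^\circ$ is locally irreducible.
\end{romanlist}
\end{theo}
\begin{IEEEproof}
Again~(ii) is self-dual. If it holds, then $U=0$ and $T=X$ at each edge, so~$K$
is the only admissible space. The State Space Theorem now gives~(i).

Assume~(i). By Theorem~\ref{T-Vertex}, both~$\RR$ and~$\RR^\circ$ are trim,
proper, branch-trim, and observable. From these properties alone we show that a
failure of edge-observability produces a nonisomorphic replacement in which no
dimension changes. The dual of such a replacement is of the same kind. Applying
this to~$\RR$ and~$\RR^\circ$ then proves~(ii).

So let $(0,\delta)$ be a nonzero outer configuration for $e=uv$, and put
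$\delta_e=0$. Choose a nonzero linear form~$\varphi_e$ on~$\SSS_e$, and
consider the automorphism
\[
  \theta(\ab,\bs)=(\ab,\ \bs+\varphi_e(s_e)\,\delta).
\]
It preserves validity at all vertices other than~$u$ and~$v$. It also acts on
the variables at~$u$ and on those at~$v$, because~$s_e$ is among them.
Replace~$\CC_u$ and~$\CC_v$ by their images. This gives an observable
replacement with behavior~$\theta(\Bf)$ and unchanged dimensions.

Suppose state space isomorphisms~$\psi_f$ carry~$\RR$ to this replacement. By
observability they agree with~$\theta$ on~$\Bf$, that is,
$\psi_f(s_f)-s_f=\varphi_e(s_e)\delta_f$ on~$\Bf$. Hence for each edge~$f$ in
the support of~$\delta$ there is a linear form~$\varphi_f$ on~$\SSS_f$ with
\[
  \varphi_f(s_f)=\varphi_e(s_e)\quad\text{on }\Bf .
\]
It is nonzero, since every state of~$\SSS_e$ lies on a trajectory.

By properness, no vertex other than~$u$ and~$v$ meets exactly one edge of the
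support. So the support either contains a cycle or is a path from~$u$ to~$v$,
which forms a cycle with~$e$. Let $f,f'$ be consecutive edges of this cycle,
meeting at~$w$. By branch-trimness, $\varphi_f-\varphi_{f'}\in\CC_w^\perp$.
These checks involve no symbols and add up to zero around the cycle. They
therefore form a nonzero trajectory of~$\RR^\circ$ with zero symbols. This
contradicts the observability of~$\RR^\circ$.
\end{IEEEproof}

\medskip
\noindent{\bf Example~\ref{E-Tri}} (cont.)
The realization~$\RR_x$ has no strict local reduction, but it is not locally
irreducible. The maps~$\theta$ carry it to the other~$\RR_{x'}$. These are
pairwise nonisomorphic, because the form $r+xa$ on the edge~$uw$ is an
invariant up to scaling. In the next section we let many parameters of this
kind interact.

\section{Universality of Minimal Realizations}\label{S-Univ}

\begin{defi}\label{D-Sys}
A \emph{biaffine system}~$\Sigma$ has finitely many \emph{left blocks}~$x_i$
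and \emph{right blocks}~$y_j$, each ranging over an affine space. For certain
pairs $(i,j)$ it has one equation $f_{ij}(x_i,y_j)=0$, where~$f_{ij}$ is
scalar-valued and affine in each argument. A \emph{move} passes from one
solution to another by changing a single block.
\end{defi}

Write $f_{ij}=y_{ij}x_{ij}$, where~$x_{ij}$ is a column of some length
$d_{ij}\geq1$ depending affinely on~$x_i$, and~$y_{ij}$ is a row depending
affinely on~$y_j$. By appending terms with a zero factor, and trivial equations
if necessary, we may assume that $(x_{ij})_j$ determines~$x_i$, that
$(y_{ij})_i$ determines~$y_j$, and that every block occurs in an equation.
Identify~$x_i$ with the column $(x_{ij})_j$ and~$y_j$ with the row
$(y_{ij})_i$. The system then takes the form
\begin{equation}\label{e-Sys}
  M_ix_i=m_i,\qquad y_jN_j=n_j,\qquad y_{ij}x_{ij}=0
\end{equation}
with constant matrices $M_i,N_j$, columns~$m_i$, and rows~$n_j$.

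We associate with~\eqref{e-Sys} a circuit acting on the following registers:
scalars~$a_i$ and~$b_j$, columns $r_{ij},g_{ij},h_{ij}$ of length~$d_{ij}$, and
columns~$p_i$ and~$q_j$ of the same lengths as~$m_i$ and~$n_j$. We write
$r_i=(r_{ij})_j$ and $r^j=(r_{ij})_i$, and similarly for other doubly indexed
quantities. The circuit has six layers of invertible gates:
\[
\begin{array}{ll}
 1_i:& r_i\gets r_i+x_ia_i,\\
 2_i:& p_i\gets p_i+M_ir_i,\\
 3_j:& r^j\gets r^j+g^j,\ \text{ then }\ b_j\gets b_j+y_jr^j,\\
 4_i:& r_i\gets r_i-x_ia_i,\ \text{ then }\ h_i\gets h_i+r_i,\\
 5_j:& r^j\gets r^j+N_jq_j,\\
 6_j:& b_j\gets b_j-y_jr^j.
\end{array}
\]
The gates are the vertices of a graph~$G_\Sigma$. Two gates are adjacent if
they use some register consecutively, and the registers so passed on form the
state on that edge. Thus $1_i4_i$ carries~$a_i$, $3_j6_j$ carries~$b_j$,
$1_i2_i$ carries~$r_i$, $5_j6_j$ carries~$r^j$, and each of
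$2_i3_j,\,3_j4_i,\,4_i5_j$ carries~$r_{ij}$. Denote the resulting profile
by~$\pi_\Sigma$.

The initial value of a register is a symbol at the first gate that uses it, and
is called an \emph{input}. Its final value is a symbol at the last such gate,
and is called an \emph{output}. From now on, the name of a register denotes its
input. If $(x,y)$ solves~\eqref{e-Sys}, the symbols are as follows.
\[
\begin{array}{c|l|l}
 &\text{inputs}&\text{outputs}\\ \hline
 1_i& a_i,\ r_i &\\
 2_i& p_i       & p_i+M_ir_i+m_ia_i\\
 3_j& g^j,\ b_j & g^j\\
 4_i& h_i       & a_i,\quad h_i+r_i+g_i\\
 5_j& q_j       & q_j\\
 6_j&           & r^j+g^j+N_jq_j,\quad b_j-n_jq_j
\end{array}
\]
For the last entry, note that the final value of that register is
$b_j+\sum_iy_{ij}x_{ij}a_i-y_jN_jq_j$.

The table does not involve $(x,y)$. Whether or not~$\Sigma$ has a solution, it
defines an invertible linear map~$\Phi$ from inputs to outputs.
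Let~$\CC_\Sigma$ be the graph of~$\Phi$. Each solution gives a realization
$\RR(x,y)$ of~$\CC_\Sigma$, whose constraint codes are the graphs of the gates.
The next theorem says that there are no others of this size.

\begin{theo}\label{T-Univ}
Let~$\Sigma$ be a biaffine system over any field.
\begin{romanlist}
\item Every realization of~$\CC_\Sigma$ on~$G_\Sigma$ with profile at
      most~$\pi_\Sigma$ is isomorphic to $\RR(x,y)$ for a unique solution
      $(x,y)$. In particular, each $\RR(x,y)$ is minimal.
\item The block~$x_i$ is determined by the constraint code at~$1_i$ alone,
      and~$y_j$ by the one at~$6_j$.
\item $\RR(x',y')$ is isomorphic to a local reduction of $\RR(x,y)$ if and only
      if the two solutions differ in at most one block.
\end{romanlist}
\end{theo}
\begin{IEEEproof}
Let~$\RR$ be a realization as in~(i). We first show that~$\RR$ is a circuit of
invertible gates.

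Order the vertices linearly, layer by layer, and let~$D$ be an initial segment.
Consider triples $(\iota,o,s)$ consisting of the inputs in~$D$, the outputs
in~$D$, and the states on the edges leaving~$D$. Let~$K_D$ be the space of
those triples that extend to an assignment valid on~$D$.

The projection of~$K_D$ to~$\iota$ is surjective, because~$\CC_\Sigma$ is the
graph of~$\Phi$. The projection to $(o,s)$ is injective. Indeed, a triple
$(\iota,0,0)\in K_D$ extends by zeros to a trajectory with zero outputs, so
$\iota=0$.

Each register with input in~$D$ either has its output in~$D$ or lies on exactly
one edge leaving~$D$. Hence the space of all pairs $(o,s)$ has dimension at
most that of the space of all~$\iota$. Equality requires the edges leaving~$D$
to have the dimensions given by~$\pi_\Sigma$. By the previous paragraph
equality holds, and~$K_D$ is the graph of a bijection $\iota\mapsto(o,s)$. As
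every edge leaves some~$D$, the profile of~$\RR$ is~$\pi_\Sigma$.

If~$w$ is the vertex following~$D$, then $K_{D\cup\{w\}}$ is the composition of
the relations~$K_D$ and~$\CC_w$, each extended by the identity on the remaining
variables. Therefore~$\CC_w$ is the graph of a bijection from the inputs and
incoming states at~$w$ to the outputs and outgoing states at~$w$.

Every state is now a linear function of the inputs. Let~$\Omega(e)$ be the
space of linear forms in the inputs spanned by the components of the state
on~$e$. It has dimension $\dim\SSS_e$. At a vertex~$w$, the entering forms and
the leaving forms are two bases of one space~$\Omega(w)$. By backward
induction, $\Omega(w)$ lies in the span of the outputs at~$w$ and at the
vertices downstream of~$w$. We determine these spaces in four steps, writing
$\inner{\,\cdot\,}$ for the span of the listed components.

(a) We have $\Omega(1_i)=\inner{a_i,r_i}$. The outputs of layers~4 to~6 involve
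each~$r_{ij}$ only through $r_{ij}+g_{ij}$, and involve~$g_{ij}$ in no other
way. Hence $\Omega(1_i4_i)=\inner{a_i}$. The space $\Omega(1_i2_i)$ is a
complement of it in~$\Omega(1_i)$, so
\[
  \Omega(1_i2_i)=\inner{r_i+x_ia_i}
\]
for a unique column~$x_i$. The output at~$2_i$ lies in
$\Omega(2_i)=\inner{p_i,\,r_i+x_ia_i}$. This forces $M_ix_i=m_i$.

(b) The outputs at~$3_j$ and in layers~4 to~6 do not involve~$p_i$. For
$k\neq j$ they involve~$r_{ik}$ and~$g_{ik}$ only through their sum. Hence
$\Omega(2_i3_j)=\inner{r_{ij}+x_{ij}a_i}$. With
$t_{ij}=r_{ij}+g_{ij}+x_{ij}a_i$ we obtain
\[
  \Omega(3_j)=\inner{t^j,g^j,b_j}.
\]

(c) By a dimension count, the symbols at~$4_i$ span~$\Omega(4_i)$. Thus
\[
  \Omega(4_i)=\inner{a_i,h_i,r_i+g_i}=\inner{a_i,h_i,t_i}.
\]
Intersecting with~$\Omega(3_j)$ gives $\Omega(3_j4_i)=\inner{t_{ij}}$.
Intersecting instead with the span $\inner{q_j,\,r^j+g^j,\,b_j}$ of the outputs
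at~$5_j$ and~$6_j$ gives $\Omega(4_i5_j)=\inner{r_{ij}+g_{ij}}$. Hence
$\Omega(5_j)=\inner{r^j+g^j,\,q_j}$.

(d) The outputs at~$6_j$ form a basis of~$\Omega(6_j)$. Intersecting
with~$\Omega(5_j)$ gives $\Omega(5_j6_j)=\inner{r^j+g^j+N_jq_j}$. The
complement $\Omega(3_j6_j)$ is therefore spanned, for a unique row~$y_j$, by
\begin{multline*}
  b_j-n_jq_j+y_j(r^j+g^j+N_jq_j)\\
  =b_j+y_jt^j+(y_jN_j-n_j)q_j-\sum_iy_{ij}x_{ij}a_i .
\end{multline*}
This form lies in~$\Omega(3_j)$. Hence $y_jN_j=n_j$ and $y_{ij}x_{ij}=0$.

Thus $(x,y)$ solves~\eqref{e-Sys}, and each edge carries the same space of
forms in~$\RR$ as in $\RR(x,y)$. After state space isomorphisms the two
behaviors coincide. Both realizations are circuits of invertible gates and
hence branch-trim, so their constraint codes coincide as well.

The column~$x_i$ was read off from the forms on $1_i2_i$ in terms of the
symbols at~$1_i$, and the row~$y_j$ from the form on $3_j6_j$ in terms of the
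symbols at~$6_j$. These data depend only on the constraint code at that vertex
and are invariant under isomorphisms. This completes~(i) and proves~(ii).

As for~(iii), a change of~$x_i$ affects only the adjacent gates $1_i,4_i$, and
a change of~$y_j$ only the adjacent gates $3_j,6_j$. No dimension changes, so
every move is a local reduction. Conversely, no two vertices of layers~1 and~6
are adjacent. By~(ii), a local reduction changes at most one block.
\end{IEEEproof}

\begin{cor}\label{C-Poly}
For every finite system of polynomial equations over~$\F$ there are a code, a
graph, and a profile with the following property. Over every extension field
of~$\F$, all realizations of the extended code with this graph and profile are
minimal, and their isomorphism classes correspond bijectively to the solutions
of the system.
\end{cor}
\begin{IEEEproof}
Introducing a variable for each intermediate product, we may assume that every
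equation is affine or of the form $z_kz_l=z_m$. Take two left blocks~$z$
and~$z'$, each a copy of the full vector of variables. For each~$k$ take a
scalar right block~$y$ with the equations $y=z_k$ and $y=z'_k$. For each
product take one with $y=z_k$ and $yz'_l=z'_m$. Attach each affine equation
in~$z$ to a right block with a single value. The solutions of this biaffine
system correspond bijectively to those of the given one. The construction
of~$\CC_\Sigma$ commutes with field extension, so Theorem~\ref{T-Univ} applies.
\end{IEEEproof}

\medskip
For instance, an irreducible binary polynomial of degree~$m$ yields a binary
code, a graph, and a profile that is attainable over~$\F_{2^k}$ exactly
when~$m$ divides~$k$.

\section{Sequences of Local Reductions}\label{S-Seq}
The realizations $\RR(x,y)$ can never be reduced strictly. We now insert one
edge that becomes superfluous precisely when a chosen condition is met.

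\begin{prop}\label{P-Mark}
Let a biaffine system, a solution, and an affine function~$\ell$ of one left
block be given. From these data one can construct a realization that is
eventually reducible if and only if a solution with $\ell=0$ can be reached by
moves. The number of local reductions required is at least the number of moves
required.
\end{prop}
\begin{IEEEproof}
Let~$\ell$ be a function of~$x_i$. Add a right block~$y_j$ whose only value
is~$0$, together with the equation $y_j\ell(x_i)=0$. Here $d_{ij}=1$ and
$x_{ij}=\ell(x_i)$. This changes neither the solutions nor the moves. Call the
new system~$\Sigma$.

Split the gate~$4_i$ of $\RR(x,y)$ in two. A new vertex~$*$ takes over the
registers~$r_{ij}$ and~$h_{ij}$, along with their edges and symbols. It
receives the value $z=\ell(x_i)a_i$ from~$4_i$ on a new edge~$e_*$ with state
space~$\F$, and it performs
\[
  r_{ij}\gets r_{ij}-z,\ \text{ then }\ h_{ij}\gets h_{ij}+r_{ij}.
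\]
The result $\RR^*(x,y)$ still realizes~$\CC_\Sigma$. Its dimensions and its
constraint code at~$*$ do not depend on the solution, so moves are still local
reductions. If $\ell(x_i)=0$, then restricting the state space on~$e_*$ to~$0$
is a strict local reduction.

Conversely, consider any sequence of local reductions starting from
$\RR^*(x,y)$. In each member, contract~$e_*$, replacing its two constraint
codes by their external behavior. This gives a realization of~$\CC_\Sigma$
on~$G_\Sigma$ with profile at most~$\pi_\Sigma$, and hence a solution
$(x',y')$. By Theorem~\ref{T-Univ}(ii), consecutive solutions differ in at most
one block. By Theorem~\ref{T-Univ}(i), no edge other than~$e_*$ can lose a
dimension.

Suppose the state space on~$e_*$ has become trivial. Then the contracted gate
is a direct product of two gates. So the form $r_{ij}+g_{ij}$ leaving~$*$ is a
combination of the forms $h_{ij}$ and $r_{ij}+g_{ij}+\ell(x'_i)a_i$ that
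enter~$*$. This forces $\ell(x'_i)=0$.
\end{IEEEproof}

\medskip
We can now show that the two-step reduction of~\cite[Thm.~IV.4]{GF12} has no
analogue on general graphs.

\begin{theo}\label{T-Hard}\mbox{}
\begin{romanlist}
\item Over every fixed finite field, eventual reducibility is PSPACE-complete.
      This holds even if the vertex degrees and the symbol and state dimensions
      are bounded by an absolute constant.
\item Over every field and for every~$m$ there is a realization with $O(m)$
      vertices, obeying the same bounds, that is eventually reducible but not
      in fewer than~$2^m$ steps.
\item There are a fixed graph and a fixed profile such that, over every field
      of characteristic zero, eventual reducibility is undecidable for
      realizations with this graph and profile given by rational matrices.
\end{romanlist}
\end{theo}
\begin{IEEEproof}
For~(i) and~(ii), consider a Boolean formula in conjunctive normal form.
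Suppose each clause has at most three literals, on distinct variables, and each
variable occurs in one to four clauses. A \emph{flip} passes from one
satisfying assignment to another by changing one variable.

For the $i$th variable take a left block $x_i\in\F$. Put $x_{ij}=1-x_i$ if the
variable occurs positively in the $j$th clause, and $x_{ij}=x_i$ if it occurs
negated. For the $j$th clause take a right block $(y_{ij})_i$ subject to
$\sum_iy_{ij}=1$. The equations are $y_{ij}x_{ij}=0$.

Given a solution, call the $i$th variable true if $x_i=1$ and false otherwise.
Each clause has some $y_{ij}\neq0$, hence $x_{ij}=0$, and is thus satisfied.
Each move induces at most one flip.

Conversely, a satisfying assignment gives a solution with $x_i\in\{0,1\}$ in
which each~$y_j$ is a unit vector at a true literal. If a variable can be
flipped, then each clause containing it has a true literal on another variable.
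Move the unit vectors there, and then change~$x_i$. Thus every flip is achieved
by moves.

Apply Proposition~\ref{P-Mark} with $\ell=1-x_i$. We obtain, in polynomial
time, a realization of linear size with bounded degrees and dimensions. It is
eventually reducible if and only if flips can make the $i$th variable true, and
it needs at least as many steps as there are flips needed.

(i) Hearn and Demaine~\cite[Thms.~5 and~12]{HD05} proved the following problem
PSPACE-complete. A simple cubic graph has edge weights $(2,2,2)$ or $(2,1,1)$
at each vertex. An orientation is legal if each vertex has incoming weight at
least~$2$. Given a legal orientation and an edge, can that edge be reversed by
a sequence of single edge reversals through legal orientations?

Introduce one variable for each edge. At a vertex let $\alpha,\beta,\gamma$ be
the literals saying that its edges point inward. Legality is expressed by
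$\alpha\vee\beta\vee\gamma$ for weights $(2,2,2)$, and by
$(\alpha\vee\beta)\wedge(\alpha\vee\gamma)$ for weights $(2,1,1)$. This is a
formula of the above kind, which proves hardness.

For membership, guess the local reductions one at a time and check each by
linear algebra. Dimensions never grow, so this takes polynomial space, and
Savitch's theorem applies.

(ii) Take counters $c_1,\ldots,c_m\in\{0,\ldots,4\}$. Encode~$c_k$ as the
number of ones among Boolean variables $z_{k1}\geq\cdots\geq z_{k4}$, using
three clauses for the inequalities. For $k\geq2$ add the clauses
\begin{gather*}
  z_{k1}\vee\neg z_{k-1,1},\qquad \neg z_{k4}\vee\neg z_{k-1,1},\\
  \neg z_{k2}\vee z_{k3}\vee z_{k-1,4}.
\end{gather*}
They say that $c_k\in\{0,4\}$ implies $c_{k-1}=0$, and that $c_k=2$ implies
$c_{k-1}=4$. Start with all counters at~$0$, and ask to make~$z_{m4}$ true.

This is possible by induction on~$m$: raise~$c_m$ to~$1$, bring~$c_{m-1}$
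to~$4$, raise~$c_m$ to~$3$, undo the flips of the lower counters, and
raise~$c_m$ to~$4$. On the other hand, a flip changes one counter by one. So
each passage of~$c_k$ between~$0$ and~$4$ contains two such passages
of~$c_{k-1}$, and at least~$2^m$ flips are needed.

(iii) By Mihailova's theorem~\cite{Mi58}, the direct product of two free groups
of rank two has a finitely generated subgroup with undecidable membership
problem. This product embeds in $\mathrm{SL}_4(\Z)$. We thus obtain a finitely
generated group~$\Gamma$ of integer matrices for which it is undecidable
whether a given $B\in\mathrm{SL}_4(\Z)$ lies in~$\Gamma$. Fix a finite
generating set~$\mathcal G$ that contains~$I$ and is closed under inverses.

Take three $4\times4$ matrices~$Y_k$, $k\in\Z_3$, whose entries are separate
scalar right blocks. For each $\alpha=(k,A)\in\Z_3\times\mathcal G$ take a left
block $(\mu_\alpha,\Xi_\alpha)$, consisting of a scalar and a matrix, with the
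entrywise equations
\[
  \Xi_\alpha=\mu_\alpha Y_k,\qquad A\,\Xi_\alpha=\mu_\alpha Y_{k+1}.
\]
Call~$\alpha$ \emph{active} if $\mu_\alpha\neq0$. In that case $Y_{k+1}=AY_k$,
and no move can change~$Y_k$ or~$Y_{k+1}$. Add a right block $(\omega_\alpha)$
with $\sum_\alpha\omega_\alpha=1$ and the equations
$\omega_\alpha(1-\mu_\alpha)=0$. It ensures that some~$\alpha$ is always
active. Finally, add a scalar left block~$\nu$ with
\[
  \nu(Y_0-B)=\nu(Y_1-B)=0,
\]
and put $\ell=1-\nu$. Each pair of blocks shares at most one equation. In the
initial solution all~$Y_k$ equal~$I$, the block $(0,I)$ has the value $(1,I)$,
the vector~$\omega$ is the unit vector at this block, and all other left blocks
are zero.

In every reachable solution, both matrices $Y_k,Y_{k+1}$ of each active block
lie in~$\Gamma$. Indeed, this can only fail when a move activates a block.
Another block is active at that moment, and the two share one of the three
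matrices. The relation $Y_{k+1}=AY_k$ then puts the second matrix in~$\Gamma$
too. Every active block involves~$Y_0$ or~$Y_1$. Hence $\ell=0$ implies
$B\in\Gamma$.

Conversely, suppose that the only nonzero left block is an active one with
first index~$k-1$. Then~$Y_{k+1}$ is unconstrained. Given $A\in\mathcal G$,
change it entry by entry to~$AY_k$. Give the block $(k,A)$ the value $(1,Y_k)$,
move~$\omega$ to it, and set the old block to zero. If $B\in\Gamma$, repeating
this produces~$B$. Continue with $A=I$ until $Y_0=Y_1=B$, and set $\nu=1$.

Thus the realization of Proposition~\ref{P-Mark} is eventually reducible if and
only if $B\in\Gamma$. Its coefficients are rational. Taking $d_{ij}=1$ in the
equations for~$\nu$ makes its graph and profile independent of~$B$.
\end{IEEEproof}

\medskip
Over the real or complex numbers, minimality of a realization with rational
coefficients is a first-order statement, and so it is decidable by quantifier
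elimination. Over these fields one can therefore decide whether a smaller
realization exists, but not whether local reductions lead to one.

\section{Reductions of Larger Fragments}\label{S-Frag}
One might hope to do better by changing more at a time, as is done for
trellises in~\cite{GF13}. A \emph{$t$-edge reduction} replaces the state spaces
on a connected set of at most~$t$ edges, and the constraint codes at their
ends, without increasing any dimension or changing the code. It is
\emph{strict} if some state dimension drops.

\begin{theo}\label{T-Frag}\mbox{}
\begin{romanlist}
\item For each fixed $t\geq1$, Theorem~\ref{T-Hard} remains true with $t$-edge
      reductions in place of local reductions.
\item Over every fixed finite field, it is NP-complete to decide whether a
      given path of three edges admits a strict $3$-edge reduction. This holds
      on a fixed graph with five vertices, trivial state spaces being allowed.
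\end{romanlist}
\end{theo}
\begin{IEEEproof}
(i) In $\RR^*(x,y)$, subdivide each edge other than $1_i4_i$, $3_j6_j$,
and~$e_*$ into a path of $t+1$ edges, using equality constraints without
symbols. Moves remain local reductions.

Consider a sequence of $t$-edge reductions. No edge on a new path can lose a
dimension, since we could keep this edge, contract the rest of the path, and
apply Theorem~\ref{T-Univ}(i). Each new path has an end outside layers~1 and~6.
Contracting all its inner vertices into that end leaves the constraint codes of
layers~1 and~6 untouched. The vertices of these layers are now at distance more
than~$t$ from one another, so each step changes at most one block. The proofs
of Proposition~\ref{P-Mark} and Theorem~\ref{T-Hard} now apply as before.

(ii) Membership in NP is clear. For hardness we use the NP-complete problem of
deciding whether some of the given three-element sets $E_1,\ldots,E_m$
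partition $\{1,\ldots,3n\}$~\cite{GJ79}.

By exhaustive search, find distinct monic irreducible polynomials
$f_0,\ldots,f_m\in\F[\xi]$ of a common degree $3d=O(\log m)$. Put $k=3nd$ and
\[
  Z=\F[\xi]/(f_0^{\,n+1})\oplus\bigoplus_{i=1}^m\F[\xi]/(f_i).
\]
Let~$A$ be multiplication by~$\xi$. Both~$A$ and $A-I$ are invertible. Define
$\tau:Z\to\F^k=(\F^d)^{3n}$ as follows. On the first summand it is reduction
modulo~$f_0^{\,n}$. It maps the summand $\F[\xi]/(f_i)$ isomorphically onto the
three factors indexed by~$E_i$.

An $A$-invariant subspace is the sum of its intersections with the summands.
Every nonzero invariant subspace of the first summand contains~$f_0^{\,n}$,
which lies in $\ker\tau$. The other summands are irreducible. Hence $\ker\tau$
has an $A$-invariant complement if and only if the required partition exists.

The graph consists of a path $1,2,3,4$ and a fifth vertex joined to each
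vertex~$i$ by an edge with state $z_i\in Z$. Put
\[
  \rho(z)=(z_2-z_1-z_3,\ z_4-z_1-Az_3).
\]
The fifth vertex requires $\rho(z)\in(\ker\tau)^2$ and has the symbols
$(\tau z_1,\tau z_3,\rho(z))$. There are no other symbols.

Let~$Z_0$ be the space of polynomials of degree less than~$k$ in the first
summand. It is a complement of $\ker\tau$, and $\dim(Z_0+AZ_0)=k+1$. Let the
vertices of the path impose
\[
  z_1,z_2,z_3\in Z_0,\qquad z_4-Az_3\in Z_0 .
\]
This needs the one-dimensional state space $(Z_0+AZ_0)/Z_0$ on the edge~$34$
and trivial ones on~$12$ and~$23$. The constraint dimensions are $k,k,k,k+1$.
Since $\rho(z)\in Z_0^2$, the fifth vertex forces $\rho(z)=0$. The code is
therefore $\F^k\times\F^k\times0$.

After a strict reduction on the path, its vertices impose
$z\in K=K_1\times\cdots\times K_4$ for some subspaces $K_i\subseteq Z$. The
code is preserved if and only if $\rho(K)\cap(\ker\tau)^2=0$ and
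$(\tau z_1,\tau z_3)$ takes all values on $K\cap\ker\rho$. If $\ker\tau$ has an
invariant complement, we may take it for every~$K_i$.

Conversely, assume these two conditions. Any two coordinates determine an
element of $\ker\rho$. Hence for $i\neq j$,
\begin{align*}
  2k\leq\dim(K\cap\ker\rho)&\leq\dim K_i+\dim K_j\\
                           &\leq\dim\rho(K)\leq2k.
\end{align*}
So every~$K_i$ has dimension~$k$, and $K\cap\ker\rho$ projects onto
$K_1\times K_3$. It follows that $K_1+K_3\subseteq K_2$ and
$K_1+AK_3\subseteq K_4$, whence $K_1=K_3=AK_3$. As $\tau K_1=\F^k$, the
space~$K_1$ is an invariant complement of $\ker\tau$.
\end{IEEEproof}

\section{Summary for general graphs}
On every finite graph, the best single local reduction and the two criteria of
Section~\ref{S-Crit} are matters of linear algebra. The outcome of repeated
local reductions over a finite field admits no efficient test unless
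$\mathrm{P}=\mathrm{PSPACE}$.

We briefly place these results among earlier ones. Trimming and merging on
general graphs go back to Koetter~\cite{Ko02} and were developed
in~\cite{FG13,Fo14}. The idea of testing observability and controllability on
the complement of a short fragment is due to Gluesing-Luerssen and
Forney~\cite{GF12,GF13}. The map~$\theta$ in Theorem~\ref{T-Edge} is modeled on
their expansion of a state space followed by a trimming. Optimizing one edge
against its full environment is also used, numerically, for tensor
networks~\cite{Ev18}.

On a single cycle, the minimal linear realizations of a code are products of
characteristic generators~\cite{KV03}, and they have been classified and
counted~\cite{CB15}. By Corollary~\ref{C-Poly}, a classification on general
graphs would have to include the solution sets of all polynomial systems. That
corollary is in the spirit of Mn\"ev's universality theorem~\cite{Mn88}. Its
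closest relative in coding theory is the theorem of Dougherty, Freiling, and
Zeger~\cite{DFZ08} that scalar linear solvability of directed networks can
express the solvability of polynomial systems. In Theorem~\ref{T-Univ} no
directions are imposed on a realization, and the local reductions are
identified along with the solutions. Hardness and exponentially long paths for
flips of Boolean assignments are known from~\cite{HD05,GKMP09};
Theorem~\ref{T-Univ} is what transfers them to realizations.

Write VO/VC for ``vertex-observable and vertex-controllable''. Taken over all
codes and graphs, the classes we have met satisfy
\[
  \{\text{minimal}\}\subsetneq\{\text{not eventually reducible}\}
  \subsetneq\{\text{VO/VC}\}.
\]
The second containment is strict by Theorem~\ref{T-Hard}(ii). For the first,
apply the construction in the proof of Theorem~\ref{T-Hard} to the formula
$z_1\leftrightarrow z_2$ with both variables false. A solution with $\ell=0$
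exists, but it cannot be reached. Over a finite field, membership in the right
class is decidable in polynomial time, and membership in the middle class is
PSPACE-complete.

We have not determined the complexity of finding a single strict $2$-edge
reduction. Nor have we studied sequences in which state spaces may grow
temporarily by a bounded amount.

\begin{thebibliography}{99}

\bibitem{CB15}
D.~Conti and N.~Boston.
\newblock On the algebraic structure of linear trellises.
\newblock arXiv:1402.6404, 2014.

\bibitem{DFZ08}
R.~Dougherty, C.~Freiling, and K.~Zeger.
\newblock Linear network codes and systems of polynomial equations.
\newblock {\em IEEE Trans. Inform. Theory}, IT-54:2303--2316, 2008.

\bibitem{Ev18}
G.~Evenbly.
\newblock Gauge fixing, canonical forms and optimal truncations in tensor
  networks with closed loops.
\newblock {\em Phys. Rev. B}, 98:085155, 2018.

\bibitem{Fo01}
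{G.~D. Forney, Jr.}
\newblock Codes on graphs: {N}ormal realizations.
\newblock {\em IEEE Trans. Inform. Theory}, IT-47:520--548, 2001.

\bibitem{Fo14}
{G.~D. Forney, Jr.}
\newblock Codes on graphs: {F}undamentals.
\newblock {\em IEEE Trans. Inform. Theory}, IT-60:5809--5826, 2014.

\bibitem{FG13}
{G.~D. Forney, Jr.} and H.~Gluesing-Luerssen.
\newblock Codes on graphs: {O}bservability, controllability and local
  reducibility.
\newblock {\em IEEE Trans. Inform. Theory}, IT-59:223--237, 2013.

\bibitem{GJ79}
M.~R. Garey and D.~S. Johnson.
\newblock {\em Computers and Intractability}.
\newblock Freeman, San Francisco, 1979.

\bibitem{GF12}
H.~Gluesing-Luerssen and {G.~D. Forney, Jr.}
\newblock Reducing complexity of tail-biting trellises.
\newblock arXiv:1202.1336, 2012.

\bibitem{GF13}
H.~Gluesing-Luerssen and {G.~D. Forney, Jr.}
\newblock Local irreducibility of tail-biting trellises.
\newblock {\em IEEE Trans. Inform. Theory}, IT-59:6597--6610, 2013.

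\bibitem{GKMP09}
P.~Gopalan, P.~G. Kolaitis, E.~Maneva, and C.~H. Papadimitriou.
\newblock The connectivity of {B}oolean satisfiability: {C}omputational and
  structural dichotomies.
\newblock {\em SIAM J. Comput.}, 38:2330--2355, 2009.

\bibitem{HD05}
R.~A. Hearn and E.~D. Demaine.
\newblock {PSPACE}-completeness of sliding-block puzzles and other problems
  through the nondeterministic constraint logic model of computation.
\newblock {\em Theoret. Comput. Sci.}, 343:72--96, 2005.
\newblock Theorem numbers as in arXiv:cs/0205005.

\bibitem{Ko02}
R.~Koetter.
\newblock On the representation of codes in {F}orney graphs.
\newblock In {\em Codes, Graphs, and Systems}, pages 425--450. Kluwer, Boston,
  2002.

\bibitem{KV03}
R.~Koetter and A.~Vardy.
\newblock The structure of tail-biting trellises: {M}inimality and basic
  principles.
\newblock {\em IEEE Trans. Inform. Theory}, IT-49:2081--2105, 2003.

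\bibitem{Mi58}
K.~A. Mihailova.
\newblock The occurrence problem for direct products of groups.
\newblock {\em Dokl. Akad. Nauk SSSR}, 119:1103--1105, 1958.

\bibitem{Mn88}
N.~E. Mn\"ev.
\newblock The universality theorems on the classification problem of
  configuration varieties and convex polytopes varieties.
\newblock In {\em Topology and Geometry: Rohlin Seminar}, Lecture Notes in
  Math.~1346, pages 527--543. Springer, Berlin, 1988.

\end{thebibliography}
\end{document}
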